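\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}

\title{Near-Minimax Regret for Piecewise-Stationary Multi-agent Multi-armed Bandits on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider $K$ agents that occupy the nodes of a graph and play a common $M$-armed bandit for $T$ rounds. The mean rewards are constant on each of $N$ unknown segments, and information travels one hop per round. We introduce Cell-based Cooperative Successive Elimination (Cell-Coop-SE), which pools samples within cells of the network and shrinks the cells as changes are detected. The policy does not know $N$ and needs no condition on the size or spacing of the changes. It guarantees every agent $k$ a regret of $\cO(\min_{r\ge0}\{N(r+1)+\sqrt{MNT\log(KMT)/V_k(r)}\})$, where $V_k(r)$ is the number of agents within $r$ hops of $k$. For every graph and $2\le N\le T/3$, we prove that the resulting group regret is minimax optimal up to a factor $\cO(\sqrt{\log(KMT)})$. It remains optimal up to one logarithm with $M$-bit messages. On a connected graph, the leading term of the group regret grows as $\sqrt K$, whereas earlier guarantees grow as $K$.
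\end{abstract}

\section{Introduction}
In a multi-armed bandit (MAB), a learner repeatedly picks an arm and sees only the reward of that arm. When many learners face the same arms, as the servers of a recommendation platform do, they can divide the cost of exploration among themselves. This is the multi-agent MAB (MAMAB) problem, in which a graph specifies who can talk to whom.

If the rewards are stationary, a sample stays useful however late it arrives, and the shape of a connected network hardly matters \cite{barnea}. If the rewards shift at unknown \emph{change points}, samples expire. A large team explores cheaply but reacts slowly, while a small team reacts quickly but pays more per member. This paper determines the best compromise, up to a logarithmic factor, on every graph.

\subsection{Related Work}
Cheng and Maghsudi \cite{cheng} formulate the piecewise-stationary MAMAB problem studied here. Their policy, RBO-Coop-UCB, shares observations and restart votes between neighbors. For changes that are detectable and well separated, they state the group regret bound
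\begin{equation}\label{eq:old}
\cO\big(KNM\log T+K\sqrt{MT\log T}\big),
\end{equation}
whose constants depend on the reward gaps. Peng \cite{peng} allows heterogeneous rewards and counts only the switches of the best common arm. That upper bound requires positive gaps and a minimum spacing between switches, and involves the time to flood the whole network. Both bounds grow at least linearly in $K$, so neither shows a reduction of the regret per agent. Peng also proves a lower bound proportional to the propagation time on a broom graph.

For stationary rewards, the benefit of cooperation is well understood. Reference \cite{kolla} lets agents copy well-connected leaders, and \cite{martinez} uses gossip. Barnea, Lancewicki and Mansour \cite{barnea} obtain individual regret $\cO(\sqrt{MT\log T/K}+M\log T)$ on every connected graph, for $K$ and $M$ polynomial in $T$. For adversarial rewards, \cite{cesa,baron,yi,qiu} give graph-dependent bounds against a fixed arm. In particular, Bar-On and Mansour \cite{baron} obtain individual guarantees by partitioning the graph around centers.

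For a single agent, Garivier and Moulines \cite{garivier} show that changes force regret of order $\sqrt T$. Detection-based policies \cite{cao,besson} are analyzed under detectability conditions, and logarithmic regret is possible if all arms jump together \cite{mukherjee}. AdSwitch, due to Auer, Gajane and Ortner \cite{auer}, attains $\cO(\sqrt{MNT\log T})$ without such conditions and without knowing $N$. Later work gives a black-box reduction \cite{wei}, weaker measures of change \cite{suk,abbasi}, and an extension to oblivious adversaries \cite{zhang}. Independent copies of AdSwitch have group regret $\cO(K\sqrt{MNT\log T})$, which is the best earlier guarantee we know for unrestricted changes on a general graph.

\subsection{Our Contribution}
\begin{itemize}
\item We give a policy whose regret, for every agent simultaneously, balances the radius of a ball around that agent against the population of the ball (Theorem~\ref{the:up}). The bound is free of gaps and detectability conditions, and $N$ is unknown.
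\item We prove a lower bound on the group regret that holds for each individual graph, with unlimited messages and known $N$ (Theorem~\ref{the:low}). The two bounds differ by $\cO(\sqrt{\log(KMT)})$.
\item On connected graphs, we reduce the leading term of the group regret from $K\sqrt{MNT\log T}$ to $\sqrt{KMNT\log(KMT)}$, using messages no longer than those of RBO-Coop-UCB (Corollary~\ref{cor:conn}).
\item We show that a single change point makes the topology matter polynomially. On a long path, the optimal regret per agent rises from logarithmic in $T$ to order $T^{1/3}$.
\end{itemize}
\textbf{Section~\ref{sec:prob}} sets up the model, and \textbf{Section~\ref{sec:alg}} describes the policy. \textbf{Section~\ref{sec:ana}} states the guarantees, \textbf{Section~\ref{sec:ex}} evaluates them on standard networks, and \textbf{Section~\ref{sec:con}} lists what remains open. The proofs are in the appendices.

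\section{Problem Formulation}\label{sec:prob}
There are $K$ agents, $M\ge2$ arms and $T$ rounds. The agents are the nodes of an undirected graph $\mathcal G$, not necessarily connected, with hop distance $d(\cdot,\cdot)$. Write
\[
\mathcal B_k(r)=\{j:d(k,j)\le r\},\qquad V_k(r)=|\mathcal B_k(r)|.
\]
In round $t$, agent $k$ pulls an arm $I_t^k$ and earns $X_t^{k,I_t^k}$.

\begin{assumption}[Piecewise-stationary rewards]\label{ass:ps}
The variables $X_t^{k,m}$ are independent and Bernoulli with means $\mu_t^m$ that are fixed before play. The rounds split into $N$ maximal intervals, called segments, on each of which the vector $\boldsymbol\mu_t=(\mu_t^m)_m$ is constant.
\end{assumption}

We assume nothing else about the rewards. Rewards in $[0,1]$ reduce to this case by randomized rounding.

At the end of a round, every agent sees the arms and rewards of its neighbors and receives a message from each of them. A message has at most $\beta$ bits, where $1\le\beta\le\infty$. It may depend on what the sender knew before the round and on the sender's own reward in the round. RBO-Coop-UCB exchanges one restart flag per arm, which corresponds to $\beta=M$. The agents know $M$, $T$ and $\mathcal G$, but not $N$. Corollary~\ref{cor:unk} treats an unknown graph.

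Let $\Delta_t^m=\max_{m'}\mu_t^{m'}-\mu_t^m$. The individual regret and the group regret are
\[
R_T^k=\E\sum_{t=1}^T\Delta_t^{I_t^k},\qquad R_T=\sum_{k=1}^KR_T^k .
\]

\section{The Cell-Coop-SE Algorithm}\label{sec:alg}
\textbf{Notations.} Throughout, $L=\lceil2\ln(KMT)\rceil$, and $C$ denotes an absolute constant that may vary between statements. Agents broadcast \emph{packets} of $\cO(ML)$ bits. Let $\kappa$ be the number of rounds needed to transmit one packet. Thus
\[
\kappa=1\ \text{ if a packet fits in a message},\qquad \kappa=\cO(L)\ \text{ if }\beta=M,\qquad \kappa=\cO(ML)\ \text{ if }\beta=1 .
\]
Time is divided into \emph{ticks} of $\kappa$ rounds. \textbf{Table~\ref{tab:not}} lists the recurring symbols.

The policy has three components:\\
(1) a partition of the network into cells for each \emph{level} $i=0,1,\dots$, tuned to about $2^i$ changes;\\
(2) successive elimination \cite{evendar} in each cell, together with a change point detector;\\
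(3) random \emph{audits}, which resample arms at a rate that depends on the level.

Several ingredients are borrowed. Centers are chosen by the greedy rule of Mettu and Plaxton \cite{mettu}, and agents that copy a center appear in \cite{kolla,baron}. Detection by conflicting confidence intervals is used in \cite{auer,mukherjee}. Random resampling at all accuracies, at a rate that grows with the number of restarts, is the central idea of AdSwitch \cite{auer}, and \cite{zhang} likewise draws a random scale from one uniform variable. What is new is the way in which the cells and the audits are tied to the growth of the graph and to each other.

\begin{table}[!ht]
\centering
\caption{Notation}\label{tab:not}
\begin{tabular}{|c|l|}
\hline
$r_k^i$, $\rho_k^i$ & Radius of agent $k$ at level $i$, in hops and in rounds\\ \hline
$b$, $F$ & Number of workers in a cell, and rounds per frame\\ \hline
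$q$ & Maximum number of samples of one arm per frame\\ \hline
$h$, $D$ & One-way delay and feedback delay, in frames\\ \hline
$u^*$, $\eps_u$ & Duration of elimination, and its accuracy at age $u$\\ \hline
$\theta_u^m$, $\gamma_u^m$ & Reference value and tolerance of arm $m$\\ \hline
$\mathcal A_u$, $a_u$ & Active set and leader\\ \hline
\end{tabular}
\end{table}

\subsection{Cells and Levels}
\begin{definition}[Cells of level $i$]\label{def:cell}
The radius $r_k^i$ is the smallest $r\in\{1,2,4,\dots\}$ such that
\begin{equation}\label{eq:rad}
2^i(\kappa r)^2V_k(r)\ge MTL ,
\end{equation}
and $\rho_k^i=\kappa r_k^i$. Scan the agents in nondecreasing order of radius, and declare $k$ a \emph{center} if no earlier center lies within distance $2r_k^i$ of it. Every agent then joins the \emph{cell} of its nearest center, with ties going to the smallest index. The agents in $\mathcal B_c(r_c^i)$ are the \emph{workers} of center $c$. The other members of its cell are \emph{followers}.
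\end{definition}

By Lemma~\ref{lem:cell} below, each cell contains its workers and is spanned by a shortest-path tree rooted at its center. We fix such a tree. The cell of $c$ at level $i$ uses the parameters
\begin{equation}\label{eq:par}
b=V_c(r_c^i),\quad F=\kappa\Big\lceil\frac{ML}{\kappa b}\Big\rceil,\quad q=\Big\lfloor\frac{bF}{M}\Big\rfloor,\quad h=\Big\lceil\frac{\rho_c^i}{F}\Big\rceil,\quad D=2h+1,\quad u^*=\Big\lceil\frac{qh^2}{L}\Big\rceil .
\end{equation}
Note that $q\ge L$. \emph{Frame} $s$ of the cell consists of rounds $(s-1)F+1,\dots,sF$.

All agents start at level $0$. Each agent sends one packet per tick, and the packet includes its level. At the start of a tick, an agent first raises its level to the largest one it has received, if that is higher than its own. It then acts only in the cell structure of its current level.

\subsection{Change Point Detector and Elimination}
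A center groups its frames into consecutive \emph{episodes}. The \emph{age} of a frame is its position in its episode. For each frame, the center orders a number of samples of every arm and later reads their sums in a \emph{report}.

\begin{definition}[Alarm]\label{def:alarm}
Consider an arm and a window of consecutive frames of the current episode whose reports have been read. If the window holds $n\ge1$ samples of the arm with average $\hat\mu$, its confidence interval is $[\hat\mu-\sqrt{L/n},\hat\mu+\sqrt{L/n}]$. An \emph{alarm} occurs when the confidence intervals of some arm have no common point.
\end{definition}

\begin{definition}[State]\label{def:state}
Let $\eps_v=\sqrt{L/(q\min\{v,u^*\})}$, and let $\mathcal A_0$ contain all arms. Suppose that the report of age $v\le u^*$ is read without an alarm. For $m\in\mathcal A_{v-1}$, let $\theta_v^m$ be the average of its samples of ages $1,\dots,v$. Let $a_v$ maximize $\theta_v^m$ over $\mathcal A_{v-1}$, and set
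\[
\gamma_v^m=\max\Big\{\eps_v,\frac{\theta_v^{a_v}-\theta_v^m}{5}\Big\}\quad(m\in\mathcal A_{v-1}),\qquad
\mathcal A_v=\{m\in\mathcal A_{v-1}:\gamma_v^m=\eps_v\}.
\]
Arms outside $\mathcal A_{v-1}$ keep their values of $\theta$ and $\gamma$. For $v>u^*$, the state $(\boldsymbol\theta_v,\boldsymbol\gamma_v,\mathcal A_v,a_v)$ equals the state at age $u^*$.
\end{definition}

In particular, $a_v\in\mathcal A_v$ and $\eps_v\le\gamma_v^m\le1$ for all arms.

\subsection{Cell-Coop-SE Decision-Making Policy}
Each center runs \textbf{Algorithm~\ref{alg:main}}. It issues the \emph{order} for frame $s$ at the start of frame $s-h$, and the order descends the tree by one hop per tick. Orders are issued only for frames that begin by round $T$. The variables $U_s^m$ are uniform on $(0,1)$, the shifts $z_s$ are uniform on $\{0,\dots,b-1\}$, and all are independent across arms, frames, centers and levels.

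\begin{algorithm}[!ht]
\caption{Cell-Coop-SE: a center at level $i$}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialization} $u\leftarrow0$.
\FOR{each frame $s-h$ that begins while the level is $i$}
\STATE $u\leftarrow u+1$ \hfill(age of frame $s$)
\IF{$u>D$}
\STATE Read the report of frame $s-D$, whose age is $v=u-D$.
\IF{an alarm occurs}
\STATE If it is alarm number $2^{i+1}$ of this center at this level, move to level $i+1$ and stop.
\STATE $u\leftarrow1$ \hfill(frame $s$ opens a new episode)
\ELSE
\STATE Compute the state of age $v$.
\ENDIF
\ENDIF
\IF{$u\le D$}
\STATE $a\leftarrow1$; for every arm, $n^m\leftarrow q$ and $Q^m\leftarrow0$.
\ELSE
\STATE $a\leftarrow a_v$.
\FOR{every arm $m$}
\STATE $y_s^m\leftarrow\mathbf 1\{hU_s^m\le1\}\,\big\lceil16L/\max\{hU_s^m,2\gamma_v^m\}^2\big\rceil$ \hfill(audit request)
\STATE $w_s^m\leftarrow\min\{Q^m+y_s^m,q\}$; \ $Q^m\leftarrow Q^m+y_s^m-w_s^m$ \hfill(serve the backlog)
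\STATE $n^m\leftarrow q$ if $u\le u^*$ and $m\in\mathcal A_v$; otherwise $n^m\leftarrow w_s^m$.
\ENDFOR
\ENDIF
\STATE Issue the order $(s,a,n^1,\dots,n^M,z_s)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}[Sampling rule]\label{def:play}
An order defines a list of $bF$ pulls: first $n^m$ \emph{samples} of each arm $m$, and then pulls of the leader $a$ in the remaining places. The samples fit because $Mq\le bF$. The list is cut into $b$ pieces of length $F$. Pieces and workers are numbered from $0$ to $b-1$.
\begin{itemize}
\item Worker number $j$ plays piece $(j+z_s)\bmod b$ in frame $s$.
\item A follower $k$ plays, throughout frame $s$, the leader in the order for frame $s-h_k$, where $h_k=\lceil\kappa d(k,c)/F\rceil$. For a worker we put $h_k=0$.
\item An agent that lacks the order it needs plays arm $1$.
\end{itemize}
Only samples enter the reports. In tick number $r_c^i-p+1$ after a frame ends, each worker at depth $p\ge1$ sends its parent the per-arm reward sums of its subtree for that frame.
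\end{definition}

A packet contains a level, at most one order and at most one partial report. These are $\cO(M)$ integers, none larger than $KMT$, so $\cO(ML)$ bits suffice.

\section{Performance Analysis}\label{sec:ana}
The analysis is expressed through the quantity
\begin{equation}\label{eq:psi}
\psi_k=\min_{r\in\{0,1,2,\dots\}}\Bigg\{\kappa(r+1)+\sqrt{\frac{MTL}{N\,V_k(r)}}\Bigg\},
\end{equation}
which will bound the regret of agent $k$ per segment, up to a constant.

\begin{lemma}[Geometry of the cells]\label{lem:cell}
Let $c$ be the center of agent $k$ at level $i$.
\begin{enumerate}
\item[(a)] $d(k,c)\le2r_k^i$ and $r_c^i\le r_k^i$.
\item[(b)] The cell of $c$ contains $\mathcal B_c(r_c^i)$ and every shortest path from $k$ to $c$.
\item[(c)] If $2^i\le N$, then $\rho_k^i\le2\psi_k\sqrt{N/2^i}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:cell}.\end{IEEEproof}

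\begin{lemma}[False alarms]\label{lem:fa}
Let $\mathcal C$ be the event that every confidence interval, computed by any center on a window that lies within one segment, contains the mean of its arm on that segment. Then $P(\mathcal C)\ge1-1/T$. On $\mathcal C$, every level $i$ that an agent reaches satisfies $2^i\le N$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:fa}.\end{IEEEproof}

The next lemma is deterministic. It holds however many undetected changes the episode contains.

\begin{lemma}[Gaps before an alarm]\label{lem:gap}
Suppose that the reports of ages $1,\dots,v$ of an episode are read without an alarm. For $\boldsymbol\mu\in[0,1]^M$, define the \emph{excess}
\begin{equation}\label{eq:exc}
\delta=\max\big\{|\mu^m-\theta_v^m|:\ m\text{ such that }|\mu^m-\theta_v^m|>2\gamma_v^m\big\},\qquad\max\emptyset=0 .
\end{equation}
Then, for every arm $m$ and every $1\le v'\le v$:
\begin{enumerate}
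\item[(a)] $[\theta_v^m-\gamma_v^m,\theta_v^m+\gamma_v^m]$ contains a confidence interval of arm $m$;
\item[(b)] $\gamma_v^m\le3\gamma_{v'}^m$ and $\gamma_{v'}^m\le\gamma_v^m+\eps_{v'}$;
\item[(c)] $\max_{m'}\mu^{m'}-\mu^m\le13\gamma_v^m+2\delta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:gap}.\end{IEEEproof}

Fix an agent $k$. Let $\mathcal T_i$ be the random interval of rounds in which it has level $i$. Let $\mathcal N$ be the set of rounds within distance $5\psi_k$ of the last round of some segment. Let $\lambda_t$ be the number of rounds from $t$ to the end of its segment, including $t$.

\begin{lemma}[Regret at one level]\label{lem:lev}
If $N\psi_k\le T$ and $2^i\le N$, then
\[
\E\sum_{t\in\mathcal T_i\setminus\mathcal N}\Delta_t^{I_t^k}\le3000\cdot2^i\rho_k^i+32\,\psi_k\sqrt{\frac NT}\;\E\sum_{t\in\mathcal T_i}\lambda_t^{-1/2}.
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:lev}.\end{IEEEproof}

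\begin{theorem}[Upper bound]\label{the:up}
Under Assumption~\ref{ass:ps}, on every graph and for every agent $k$, Cell-Coop-SE satisfies
\[
R_T^k\le CN\psi_k=C\min_{r\ge0}\Bigg\{N\kappa(r+1)+\sqrt{\frac{MNTL}{V_k(r)}}\Bigg\}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:up}.\end{IEEEproof}

The same expression without $\kappa$ and $L$ gives a lower bound. Define
\[
\Psi_k=\min\Bigg\{T,\ \min_{r\in\{0,1,2,\dots\}}\bigg[N(r+1)+\sqrt{\frac{MNT}{V_k(r)}}\bigg]\Bigg\}.
\]

\begin{theorem}[Lower bound]\label{the:low}
Fix any graph and $2\le N\le T/3$. Consider any policy, which may know $N$, share randomness and send unlimited messages. There is an environment with at most $N$ segments in which
\[
R_T\ge\frac1{360}\sum_{k=1}^K\Psi_k .
\]
In this environment, all means lie in $\{\frac14,\frac12,\frac34\}$, every change moves one arm by $\frac12$, and every segment lasts at least $T/(5N)$ rounds.
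\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:low}.\end{IEEEproof}

\begin{corollary}[Minimax group regret]\label{cor:mm}
Let $2\le N\le T/3$, and let $R_T^*$ be the minimax group regret over environments with at most $N$ segments. If $\kappa=1$, then on every graph
\[
\frac1{360}\sum_k\Psi_k\le R_T^*\le C\sqrt L\sum_k\Psi_k .
\]
If $\beta=M$, the same holds with $L$ in place of $\sqrt L$. One policy attains the upper bound for all $N$.
\end{corollary}

\begin{corollary}[Connected graphs]\label{cor:conn}
If $\mathcal G$ is connected, Cell-Coop-SE satisfies
\[
R_T\le C\sqrt{KMNTL}+CKN\kappa\Bigg(1+\min\bigg\{\operatorname{diam}(\mathcal G),\Big(\frac{MTL}{N\kappa^2}\Big)^{1/3}\bigg\}\Bigg).
\]
\end{corollary}

\begin{corollary}[Unknown graph]\label{cor:unk}
Suppose that messages are unlimited, and that each agent initially knows only $K$, $M$, $T$, its own index and its neighbors. Then a variant of Cell-Coop-SE satisfies $R_T^k\le C(1+L/\sqrt N)N\psi_k$ for every $k$, with $\kappa=1$.
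\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:cor} for all three corollaries.\end{IEEEproof}

\begin{remark}[Comparison with RBO-Coop-UCB]
Fix $N$, let $K$ and $M$ be polynomial in $T$, and take $\beta=M$. Corollary~\ref{cor:conn} gives
\[
R_T=\cO\big(\sqrt{KMT\log T}+K(MT\log^2T)^{1/3}\big).
\]
This improves \eqref{eq:old} by a factor of order $\min\{\sqrt K,(MT/\log T)^{1/6}\}$.

We compare at fixed $N$ because \eqref{eq:old} cannot hold uniformly in $N$ when a change may move a single arm, as it does in the synthetic experiment of \cite{cheng}. For fixed $K,M$ and $N=\lfloor T^{1/4}\rfloor$, the bound \eqref{eq:old} is $\cO(\sqrt{T\log T})$. Theorem~\ref{the:low} gives $\Omega(T^{5/8})$, with constant gaps and segments of length $\Omega(T^{3/4})$. The derivation of \eqref{eq:old} does not charge the rounds between a change and its detection.
\end{remark}

\section{Examples}\label{sec:ex}
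We evaluate the bounds analytically and report no simulations. \textbf{Table~\ref{tab:ex}} gives the order of $\Psi_k$, which by Corollary~\ref{cor:mm} is the optimal regret per agent up to a factor $\cO(\sqrt L)$ when $\kappa=1$. For a grid with equal sides and fixed dimension $p$, the volume $V_k(r)$ has order $\min\{(r+1)^p,K\}$, and a radius of order $(MT/N)^{1/(p+2)}$ balances $N(r+1)$ against $\sqrt{MNT/(r+1)^p}$.

\begin{table}[!ht]
\centering
\renewcommand{\arraystretch}{1.5}
\caption{Optimal regret per agent, before truncation at $T$}\label{tab:ex}
\begin{tabular}{|l|l|}
\hline
Network & Order of $\Psi_k$\\ \hline
No edges & $\sqrt{MNT}$\\ \hline
Complete graph or star & $\sqrt{MNT/K}+N$\\ \hline
Path or cycle & $\sqrt{MNT/K}+N^{2/3}(MT)^{1/3}$\\ \hline
Grid of dimension $p$ & $\sqrt{MNT/K}+N^{(p+1)/(p+2)}(MT)^{1/(p+2)}$\\ \hline
\end{tabular}
\end{table}

Consider a path with $K=T$ agents and fixed $M$. Without changes, every agent can achieve regret $\cO(\log T)$ \cite{barnea}. With one change, the worst-case average regret of every policy is $\Omega(T^{1/3})$. Cell-Coop-SE achieves $\cO((T\log T)^{1/3})$ for every agent. The two extreme radii in Theorem~\ref{the:up} are far worse: $r=1$ gives order $\sqrt{T\log T}$, and the diameter gives order $T$.

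\section{Conclusion}\label{sec:con}
The minimax group regret of the piecewise-stationary MAMAB problem is governed by the growth of balls in the network. One policy attains it on every graph, up to a factor $\cO(\sqrt{\log(KMT)})$, without knowing the number of changes. We have not removed that factor, and for $K=1$ our bound only recovers the rate of AdSwitch. It also remains open whether $N$ can be replaced by the number of significant shifts of \cite{suk} while the delay term stays additive.

\appendices

\section{Timing of the Messages}\label{app:time}
We record three properties of the protocol.

\textbf{(P1)} Levels never decrease. If $j$ has level at least $i$ in round $t$, then $k$ has level at least $i$ from round $t+\kappa d(j,k)$ on. This holds because levels advance one hop per tick.

\textbf{(P2)} Suppose that $c$ issues a level-$i$ order in round $t$, and that a member $k$ of its cell has level at most $i$ in round $t+\kappa d(c,k)$. Then $k$ has level $i$ and holds the order in that round. Indeed, by (P1), every agent on the tree path has level at least $i$ when the order is due there. If one of them had a higher level at that time, so would $k$ when the order is due at $k$.

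\textbf{(P3)} Every report that a center reads contains all the samples it ordered for that frame. Indeed, the report of frame $s$ is due $\rho_c^i\le hF$ rounds after the frame, and it is read at the start of frame $s+h+1$. If the center still has level $i$ after taking in its neighbors' levels at that time, then by (P1) no worker had a higher level up to its reporting tick. By (P2), every worker held the order when frame $s$ began. Hence all workers played and reported as prescribed.

\section{Proof of Lemma~\ref{lem:cell}}\label{app:cell}
We omit the superscript $i$. The scan ensures that distinct centers satisfy
\begin{equation}\label{eq:sep}
d(c,c')>2\max\{r_c,r_{c'}\}.
\end{equation}
It also provides a center $c'$, possibly $k$ itself, with $r_{c'}\le r_k$ and $d(k,c')\le2r_k$. Hence $d(k,c)\le2r_k$. If $c\ne c'$, then $2r_c<d(c,c')\le4r_k$, and $r_c\le r_k$ follows because radii are powers of two. This proves (a).

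If $d(j,c)\le r_c$, then \eqref{eq:sep} places every other center at distance more than $r_c$ from $j$. So $j$ joins $c$. If an agent on a shortest path from $k$ to $c$ preferred another center, by distance or by the tie rule, then $k$ would prefer that center too. This proves (b).

For (c), let $r_0$ attain the minimum in \eqref{eq:psi}. Put $x=\psi_k\sqrt{N/2^i}/\kappa$, so that $x\ge r_0+1$, and let $r$ be the power of two in $[x,2x)$. Then
\[
2^i(\kappa r)^2V_k(r)\ge N\psi_k^2V_k(r_0)\ge MTL .
\]
Therefore $r_k\le r<2x$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:fa}}\label{app:fa}
A level $i\ge1$ first appears when some center has had $2^i$ alarms at level $i-1$. Hence $2^i\le T$, and at most $T$ levels are possible.

Fix a level, one of its centers, an arm and a frame $s$. List the samples of this arm taken under this center's orders at this level from frame $s$ on, sorted by round and then by agent. Whether a pull is listed is decided before its reward is drawn. The centered rewards, padded with zeros, therefore form a martingale difference sequence, each term of which has conditional range of length at most one. By the Azuma--Hoeffding inequality, the sum of the first $n$ terms exceeds $\sqrt{Ln}$ in absolute value with probability at most $2e^{-2L}\le2(KMT)^{-4}$.

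By (P3), the samples in a window that starts at $s$ form an initial part of this list. A union bound over $T$ levels, $K$ centers, $M$ arms, $T$ frames and $n\le KT$ gives
\[
1-P(\mathcal C)\le2K^2MT^3(KMT)^{-4}\le1/T .
\]

On $\mathcal C$, the frames read in an episode that ends with an alarm cannot all lie in one segment. Otherwise, the true means would be common points of the intervals. Different episodes of one center at one level occupy disjoint intervals of time, so $2^i$ alarms require $2^i\le N-1$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
Let $u\le\min\{v,u^*\}$ and $m\in\mathcal A_{u-1}$. The active sets decrease, so Algorithm~\ref{alg:main} ordered $q$ samples of $m$ at each of the ages $1,\dots,u$. Hence $[\theta_u^m-\eps_u,\theta_u^m+\eps_u]$ is a confidence interval. Taking the last age at which arm $m$ was updated proves (a).

Since there is no alarm, we can choose a common point $\bar\mu^m$ of the intervals of each arm $m$. Let $\bar m$ maximize $\bar\mu^m$, and put $\bar\Delta^m=\bar\mu^{\bar m}-\bar\mu^m$. For $u$ and $m$ as above, we have $|\theta_u^m-\bar\mu^m|\le\eps_u$. If $\bar m\in\mathcal A_{u-1}$, it follows that
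\[
\big|(\theta_u^{a_u}-\theta_u^m)-\bar\Delta^m\big|\le2\eps_u\qquad(m\in\mathcal A_{u-1}).
\]
Taking $m=\bar m$ shows that $\bar m\in\mathcal A_u$. By induction, the display holds for all $u\le\min\{v,u^*\}$.

Now $\theta_u^{a_u}-\theta_u^m\le5\gamma_u^m$, with equality at the age at which $m$ is eliminated, and $\eps_u\le\gamma_u^m$. Tolerances are frozen after elimination and after age $u^*$. Hence
\begin{equation}\label{eq:virt}
\bar\Delta^m\le7\gamma_{v'}^m\quad\text{for all }m\text{ and }v'\le v,\qquad\qquad \bar\Delta^m\ge3\gamma_v^m\quad\text{for }m\notin\mathcal A_v .
\end{equation}
It follows that $\gamma_v^m\le\max\{\eps_v,\bar\Delta^m/3\}\le3\gamma_{v'}^m$. Moreover, $\gamma_{v'}^m$ equals $\eps_{v'}$ if $m\in\mathcal A_{v'}$, and equals $\gamma_v^m$ otherwise. This proves (b).

By (a) and \eqref{eq:exc}, every arm satisfies $|\mu^m-\bar\mu^m|\le3\gamma_v^m+\delta$. Use $\gamma_v^{m'}=\eps_v$ for active arms, and the second part of \eqref{eq:virt} for the others. This gives
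\[
\max_{m'}\mu^{m'}\le\bar\mu^{\bar m}+3\eps_v+\delta .
\]
The first part of \eqref{eq:virt} gives $\mu^m\ge\bar\mu^{\bar m}-10\gamma_v^m-\delta$. Subtracting and using $\eps_v\le\gamma_v^m$ proves (c). \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:lev}}\label{app:lev}
Write $\psi=\psi_k$ and $\rho=\rho_k^i$. Let $c$ be the center of $k$ at level $i$. All frames, episodes and parameters below belong to this cell at this level. There are at most $2^{i+1}$ episodes.

By \eqref{eq:rad} and Lemma~\ref{lem:cell},
\begin{equation}\label{eq:b}
\frac{ML}{b}\le\frac{2^i(\rho_c^i)^2}{T}\le\frac{2^i\rho^2}{T}\le\frac{4N\psi^2}{T}.
\end{equation}
Also $2^i\rho\le2N\psi\le2T$, so $ML/b\le\min\{2\rho,4\psi\}$. From \eqref{eq:par} we have $F\le\kappa+ML/b$ and $\rho_c^i\le hF\le\rho_c^i+F$. Since $\kappa\le\min\{\rho,\psi\}$ and $q\ge L$, we obtain
\begin{equation}\label{eq:est}
F\le\min\{3\rho,5\psi\},\quad hF\le4\rho,\quad\frac{MLT}{bhF}\le2^i\rho,\quad q\ge\frac{bF}{2M},\quad\eps_{u^*}\le\frac{L}{qh},\quad\sqrt{\frac{Lu^*}{q}}\le\sqrt2\,h .
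\end{equation}

\emph{Step 1: Reduction to regular frames.} Call frame $s$ \emph{regular} if:
\begin{enumerate}
\item[(R1)] $c$ issued its order, and neither $k$ nor any worker has level above $i$ in its first round;
\item[(R2)] it lies within one segment;
\item[(R3)] its age exceeds $D+h_k$.
\end{enumerate}
A frame that begins by round $T$ and violates (R2) contains the last round of a segment. Its rounds up to $T$ lie in $\mathcal N$, because $F\le5\psi$.

Suppose that $t-9\rho$ and $t+3\rho$ both belong to $\mathcal T_i$. By (P1) and Lemma~\ref{lem:cell}(a), $c$ has level at least $i$ from round $t-7\rho$ on. Every worker is within $3r_k^i$ hops of $k$, so no worker has level above $i$ in round $t$. Since $(h+1)F\le7\rho$, the frame containing $t$ satisfies (R1). Thus at most $12\rho$ rounds of $\mathcal T_i$ lie in frames that violate (R1).

The frames that have an order but violate (R3) contain at most $2^{i+1}(D+h_k)F\le32\cdot2^i\rho$ rounds, since $DF\le11\rho$ and $h_kF\le5\rho$. Altogether, at most $44\cdot2^i\rho$ rounds of $\mathcal T_i\setminus\mathcal N$ lie outside regular frames.

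By (P2), at the start of a regular frame, agent $k$ has level $i$ and holds the order it needs. It follows Definition~\ref{def:play} as long as its level remains $i$. Let $G_s$ be the sum of the gaps of the $F$ pulls prescribed to $k$ in a regular frame $s$. Then
\begin{equation}\label{eq:red}
\sum_{t\in\mathcal T_i\setminus\mathcal N}\Delta_t^{I_t^k}\le44\cdot2^i\rho+\sum_{s\text{ regular}}G_s .
\end{equation}
There are at most $T/F$ regular frames, and all but possibly the last lie inside $\mathcal T_i$.

\emph{Step 2: Regret of a regular frame.} Let $\mathcal F_s$ be generated by the rewards of all rounds before frame $s$, and by the variables $U$ and $z$ of all frames, in any cell and at any level, that begin before frame $s$ does. Although $(U_s^m)_m$ and $z_s$ are drawn early, they affect no pull and no level before frame $s$ is played. They are independent of $\mathcal F_s$. Whether frame $s$ has an order, whether it is regular, its age, and the state used in its order are all $\mathcal F_s$-measurable.

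For a frame $s$ of age $u>D$, write $v(s)=u-D$. The reports of ages up to $v(s)$ were read without an alarm, so Lemma~\ref{lem:gap} applies. For regular $s$, let $\Delta^m(s)$ be the gap of arm $m$ in that frame, and let $\delta_s$ be the excess of the frame's mean vector at age $v(s)$. Define the \emph{hidden loss}
\[
x_s=\max_m\max\big\{\Delta^m(s)-13\gamma_{v(s)}^m,\,0\big\}.
\]
Lemma~\ref{lem:gap}(c) gives $x_s\le\min\{1,2\delta_s\}$.

A follower plays the arm $a_{v(s)-h_k}$. By Lemma~\ref{lem:gap}(b), its tolerance at age $v(s)$ is at most $3\eps_{v(s)-h_k}$. A worker plays active arms, whose tolerance is $\eps_{v(s)}$, and samples of inactive arms. Averaged over $z_s$, it receives $w_s^m/b$ samples of an inactive arm $m$. In both cases,
\begin{equation}\label{eq:frame}
\E\big[G_s\mid\mathcal F_s,(U_s^m)_m\big]\le39F\eps_{v(s)-h_k}+\frac{13}{b}\sum_mw_s^m\gamma_{v(s)}^m+Fx_s .
\end{equation}
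We bound the three terms in turn.

\emph{Step 3: Cost of elimination.} By \eqref{eq:est}, $\sum_{v\le u^*}\eps_v\le2\sqrt{Lu^*/q}\le3h$. Within an episode, regular frames have distinct positive values of $v(s)-h_k$. Therefore
\begin{equation}\label{eq:t1}
F\sum_{s\text{ regular}}\eps_{v(s)-h_k}\le2^{i+1}\cdot3hF+\frac{TL}{qh}\le24\cdot2^i\rho+\frac{2MLT}{bhF}\le26\cdot2^i\rho .
\end{equation}

\emph{Step 4: Cost of the audits.} Consider a frame $s$ that has an order and age above $D$. With $\gamma=\gamma_{v(s)}^m\le1$,
\[
\E[y_s^m\mid\mathcal F_s]=\frac1h\int_0^1\Big\lceil\frac{16L}{\max\{x,2\gamma\}^2}\Big\rceil dx\le\frac1h\Big(1+\frac{16L}{\gamma}\Big)\le\frac{17L}{h\gamma}.
\]
Every unit served from a backlog was requested in the same or an earlier frame of the same episode. By Lemma~\ref{lem:gap}(b), the tolerance at service is at most three times the tolerance at the request. Hence
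\[
\sum_{s\text{ regular}}w_s^m\gamma_{v(s)}^m\le3\sum_sy_s^m\gamma_{v(s)}^m,
\]
where the right side runs over the frames $s\le T/F$ that have an order and age above $D$. Taking expectations gives
\begin{equation}\label{eq:t2}
\frac1b\,\E\sum_{s\text{ regular}}\sum_mw_s^m\gamma_{v(s)}^m\le\frac{51MLT}{bhF}\le51\cdot2^i\rho .
\end{equation}

\emph{Step 5: Cost of undetected changes.} For regular $s$, let $\ell_s\ge1$ be the number of complete frames from $s$ to the end of its segment, including $s$. Call a regular frame \emph{testable} if
\[
\delta_s\ge4\sqrt{L/(q\ell_s)} .
\]
For a testable frame, let $m_s$ be the first arm that attains the excess. Call the frame a \emph{hit} if $hU_s^{m_s}\le\delta_s$. Given $\mathcal F_s$, a testable frame is a hit with probability $\delta_s/h$. We cover the regular frames by three classes.

(i) \emph{Testable frames with no earlier hit in their episode.} Membership in this class is $\mathcal F_s$-measurable, and the class contains at most one hit per episode. The sum of $\delta_s/h$ over the class therefore has expectation at most $2^{i+1}$. So the sum of $x_s$ has expectation at most $2h\cdot2^{i+1}$.

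(ii) \emph{Regular frames from the first hit of an episode on.} Work on the event $\mathcal C$. Let $s$ be the first hit, and write $\delta=\delta_s$, $m=m_s$ and
\[
g=\lceil16L/(q\delta^2)\rceil\le\ell_s .
\]
We claim that the episode ends by frame $s+g+D-2$. Otherwise, the center reads the reports of frames $s,\dots,s+g-1$ without an alarm. Since $\delta>2\gamma_{v(s)}^m$ and $hU_s^m\le\delta\le1$, we have $y_s^m\ge16L/\delta^2$. These frames thus contain at least $\min\{y_s^m,qg\}\ge16L/\delta^2$ samples of arm $m$.

The frames lie in one segment. Their confidence interval has radius at most $\delta/4$ and contains the current mean $\mu^m$, so it lies within distance $\delta/2$ of $\mu^m$. By Lemma~\ref{lem:gap}(a), another interval of the same arm lies within distance $\gamma_{v(s)}^m<\delta/2$ of $\theta_{v(s)}^m$. As $|\mu^m-\theta_{v(s)}^m|=\delta$, the two intervals are disjoint. This forces an alarm and proves the claim.

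Let $s'\in[s,s+g-1]$ be a regular frame of this episode. It has the same means as frame $s$. Lemma~\ref{lem:gap}(b),(c) and $\delta>2\eps_{v(s)}$ give, for every arm $m'$,
\[
\Delta^{m'}(s')\le13\gamma_{v(s)}^{m'}+2\delta\le13\gamma_{v(s')}^{m'}+13\eps_{v(s)}+2\delta\le13\gamma_{v(s')}^{m'}+9\delta .
\]
Thus $x_{s'}\le9\delta$. Moreover, $\delta>2\eps_{u^*}$ and \eqref{eq:est} yield
\[
g\delta\le1+\frac{16L}{q\delta}\le1+8\sqrt{\frac{Lu^*}{q}}\le13h .
\]
At most $D-1=2h$ frames of the episode follow frame $s+g-1$. So the class contributes at most $9\cdot13h+2h=119h$ per episode on $\mathcal C$. Outside $\mathcal C$, it contributes at most $T/F$ in total.

(iii) \emph{Regular frames that are not testable.} Here $x_s\le8\sqrt{L/(q\ell_s)}$. Every round $t$ of frame $s$ has $\lambda_t\le(\ell_s+1)F\le2\ell_sF$. By \eqref{eq:b} and \eqref{eq:est},
\[
\sqrt{\frac{L}{q\ell_s}}\le\sqrt{\frac{4ML}{b\lambda_t}}\le4\psi\sqrt{\frac{N}{T\lambda_t}} .
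\]
We use this bound for the frames inside $\mathcal T_i$. For the one frame that may not be inside, we use $Fx_s\le3\rho$.

Adding the three classes, and using $hF\le4\rho$ and Lemma~\ref{lem:fa}, we get
\begin{equation}\label{eq:t3}
F\,\E\sum_{s\text{ regular}}x_s\le968\cdot2^i\rho+1+3\rho+32\psi\sqrt{\frac NT}\;\E\sum_{t\in\mathcal T_i}\lambda_t^{-1/2}.
\end{equation}
Finally, insert \eqref{eq:frame}--\eqref{eq:t3} into \eqref{eq:red}. The coefficient of $2^i\rho$ is at most $44+39\cdot26+13\cdot51+972<3000$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{the:up}}\label{app:up}
If $N\psi_k>T$, the claim follows from $R_T^k\le T$. Assume that $N\psi_k\le T$.

By Lemma~\ref{lem:fa}, the rounds spent at levels with $2^i>N$ contribute at most $1$ in expectation. The rounds in $\mathcal N$ contribute at most $N(10\psi_k+1)\le11N\psi_k$. For the remaining rounds, we sum Lemma~\ref{lem:lev} over the levels with $2^i\le N$. Lemma~\ref{lem:cell}(c) gives
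\[
\sum_{i:\,2^i\le N}2^i\rho_k^i\le2\psi_k\sqrt N\sum_{i:\,2^i\le N}2^{i/2}\le7N\psi_k .
\]
The intervals $\mathcal T_i$ are disjoint. If the segments have lengths $T_1,\dots,T_N$, then
\[
\sum_i\sum_{t\in\mathcal T_i}\lambda_t^{-1/2}\le\sum_{n=1}^N2\sqrt{T_n}\le2\sqrt{NT}.
\]
Therefore $R_T^k\le1+(11+21000+64)N\psi_k$. Since $N\psi_k\ge1$, the theorem follows. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{the:low}}\label{app:low}
As in \cite{garivier}, we hide a change in an arm that is costly to sample. We then show that the agents either pay for sampling or wait for the news to reach them. The packing argument that combines these two costs parallels the estimate of facility location cost by a sum of radii in \cite{badoiu}.

\emph{Step 1: The environment.} Put $J=\lfloor N/2\rfloor$, $H=\lfloor T/(5J)\rfloor$ and $f=H(M-1)$. Since $2\le N\le T/3$,
\[
J\ge N/3,\qquad H\ge\max\{1,T/(5N)\},\qquad f\ge MT/(10N).
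\]
Form $J$ blocks of $5H$ rounds. At the start of each block, arm $1$ has mean $\frac12$ and all other arms have mean $\frac14$. Independently for each block, draw $\nu$ uniformly from $\{H+1,\dots,4H\}$ and $m$ uniformly from $\{2,\dots,M\}$. From round $\nu$ of the block to its end, arm $m$ has mean $\frac34$. Any rounds after the last block extend the last segment. There are $2J\le N$ segments, each of length at least $H$.

\emph{Step 2: A packing inequality.} Let $t_k$ be the largest integer $t\in[1,H]$ such that $t^2V_k(2t-2)\le f$. The value $t=1$ qualifies. We claim that
\begin{equation}\label{eq:pack}
\sum_{k:\,d(j,k)<t_k}t_k^2\le f\qquad\text{for every agent }j.
\end{equation}
Let $k^*$ have the largest $t_k$ in this sum. Every $k$ in the sum satisfies $d(k,k^*)\le2t_{k^*}-2$. The sum is therefore at most $t_{k^*}^2V_{k^*}(2t_{k^*}-2)\le f$.

We also have
\begin{equation}\label{eq:tk}
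\Psi_k\le10Nt_k .
\end{equation}
If $t_k=H$, this follows from $\Psi_k\le T\le5NH$. Otherwise $V_k(2t_k)>f/(t_k+1)^2$, and the choice $r=2t_k$ gives $\Psi_k\le N(2t_k+1)+\sqrt{10}\,N(t_k+1)\le10Nt_k$.

\emph{Step 3: Regret in one block.} Fix a block, condition on the parameters of the other blocks, and number the rounds from the start of the block. The \emph{reference run} is the run in which no arm jumps in this block. Couple it with the actual run by using the same internal randomness of the policy, and by writing $X_t^{j,m'}=\mathbf 1\{Y_t^{j,m'}\le\mu_t^{m'}\}$ with the same independent uniform variables $Y_t^{j,m'}$. The reference run is independent of $(\nu,m)$. Let $e_j$ be the expected number of times that agent $j$ pulls an arm other than $1$ in rounds $H+1,\dots,3H$ of the reference run.

With probability $\frac13$ we have $\nu>3H$. The two runs then agree through round $3H$, so the conditional group regret in the block is at least $\frac14\sum_je_j$.

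With probability $\frac13$ we have $\nu\le2H$. For an agent $k$, the window $\{\nu,\dots,\nu+t_k-1\}$ then lies in $\{H+1,\dots,3H\}$. Let $\mathcal D_k$ be the event that, in the reference run, some agent in $\mathcal B_k(t_k-1)$ pulls arm $m$ in this window. The pair $(\nu,m)$ is uniform on $f$ values, and a given pull triggers $\mathcal D_k$ for at most $t_k$ of them. Hence
\[
P(\mathcal D_k\mid\nu\le2H)\le\frac{t_k}{f}\sum_{j\in\mathcal B_k(t_k-1)}e_j .
\]

Suppose that $\mathcal D_k$ fails. We show by induction on $p=0,\dots,t_k-1$ that each agent in $\mathcal B_k(t_k-1-p)$ has the same history in both runs at the start of round $\nu+p$. This is clear for $p=0$. If it holds for $p$, these agents pull the same arms in both runs, and none pulls $m$. They therefore earn the same rewards and send the same messages, which gives the claim for $p+1$. In particular, $k$ does not pull $m$ during the window in the actual run, and it loses at least $t_k/4$.

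Combining the two cases and using \eqref{eq:pack}, the expected group regret in the block is at least
\[
\frac1{12}\Bigg[\sum_je_j+\sum_kt_k-\sum_j\frac{e_j}{f}\sum_{k:\,d(j,k)<t_k}t_k^2\Bigg]\ge\frac1{12}\sum_kt_k .
\]
Sum over the $J\ge N/3$ blocks and apply \eqref{eq:tk}. The group regret, averaged over the random environment, is at least $\frac1{360}\sum_k\Psi_k$. Some fixed environment attains at least this value. \hfill$\blacksquare$

\section{Proofs of the Corollaries}\label{app:cor}
\emph{Corollary~\ref{cor:mm}.} The bound of Theorem~\ref{the:up} is nondecreasing in $N$, and $R_T^k\le T$. Hence $R_T^k\le C\max\{\kappa,\sqrt L\}\Psi_k$ in every environment with at most $N$ segments. Sum over $k$ and apply Theorem~\ref{the:low}.

\emph{Corollary~\ref{cor:conn}.} The choice $r=\operatorname{diam}(\mathcal G)$ in Theorem~\ref{the:up} gives the first term of the minimum. For the second, put $x=(MTL/(N\kappa^2))^{1/3}$ and $r+1=\lceil x\rceil$. A connected graph has $V_k(r)\ge\min\{r+1,K\}$, so
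\[
\sqrt{MNTL/V_k(r)}\le\sqrt{MNTL/K}+\sqrt{MNTL/x}=\sqrt{MNTL/K}+N\kappa x .
\]
Add $N\kappa(r+1)\le N\kappa(x+1)$ and sum over $k$.

\emph{Corollary~\ref{cor:unk}.} We use Luby's algorithm \cite{luby}. On a graph with at most $K$ vertices, it finds a maximal independent set with probability at least $1-\eta$ in $\cO(\log(2K/\eta))$ synchronous steps, in which only adjacent vertices communicate.

Let all agents forward everything they receive. Orders and individual reports then arrive no later than they would along the trees, so no trees are needed. Levels are updated as before.

The cells of all levels are built in parallel with play, in stages $r=1,2,4,\dots$. Stage $r$ has a fixed length $\cO(Lr)$. In $\cO(r)$ rounds, an agent learns whether its radius is $r$ and whether a center from an earlier stage lies within distance $2r$. Agents of radius $r$ with no such center are candidates, and two candidates conflict if their distance is at most $2r$. The new centers form a maximal independent set of the conflict graph, computed with $\eta=T^{-3}$. Each step of Luby's algorithm takes $\cO(r)$ rounds.

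At most $T^2$ pairs of a level and a stage start within the horizon. All of them succeed with probability at least $1-1/T$, so failure adds at most $1$ to the regret. Condition on successful choices, which are independent of the rewards and the audits. The centers agree with Definition~\ref{def:cell} for a scan that lists the selected candidates first among agents of equal radius.

By Lemma~\ref{lem:cell}(a),(b), there is a constant $C_1$ such that agent $k$ knows its level-$i$ center by round $C_1Lr_k^i$, and the workers of a center $c$ know their roles and numbers by round $C_1Lr_c^i$. Center $c$ does not start its level-$i$ routine before the latter round. An agent that does not yet know its role plays arm $1$.

Since $r_c^i\le r_k^i\le r_k^0$, only Step~1 of Appendix~\ref{app:lev} changes. We additionally require regular frames to begin after round $C_1Lr_k^0$, and we add the first $(C_1L+7)r_k^0$ rounds to $\mathcal N$. This suffices because $(h+1)F\le7r_k^0$. By Lemma~\ref{lem:cell}(c), the additional regret is $\cO(Lr_k^0)=\cO(L\sqrt N\psi_k)$. \hfill$\blacksquare$

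\end{document}
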